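\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\Ac}{\mathcal A}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Mc}{\mathcal M}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Tc}{\mathcal T}
\newcommand{\Vc}{\mathcal V}
\newcommand{\Ksf}{\mathsf K}
\newcommand{\Nsf}{\mathsf N}
\newcommand{\Bsf}{\mathsf B}
\newcommand{\qsf}{\mathsf q}
\newcommand{\dv}{\mathbf d}
\newcommand{\fv}{\mathbf f}
\newcommand{\gv}{\mathbf g}
\newcommand{\Bv}{\mathbf B}
\newcommand{\Dm}{\mathbb D}
\newcommand{\Gm}{\mathbb G}
\newcommand{\Hm}{\mathbb H}
\newcommand{\Fq}{\mathbb F_{\mathsf q}}

\title{Decoding Locality of Scalar Linear Function Retrieval under the Maddah-Ali--Niesen Placement}
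\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coded caching schemes for Scalar Linear Function Retrieval (SLFR) lower their load by withholding redundant multicast messages. Ma and Tuninetti rebuild each withheld message from up to $\binom{r+t+1}{t+1}-1$ transmitted blocks, where $r$ is the rank of the demands and each subfile is cached by $t$ of the $\Ksf$ users. We ask how far this cost can be lowered under the Maddah-Ali--Niesen placement at optimal load. For all demands, we give a linear delivery in which each missing block is decoded from at most $r(t+1)$ transmitted blocks. When $r\ge2$ and any $r$ demands are linearly independent, its average number of reads is exactly optimal among all deliveries, including nonlinear ones with vanishing error. For fixed $r$ and $t/\Ksf$, this optimum is $\Theta(\Ksf)$, against $\Theta(\Ksf^r)$ for the earlier schemes. For long files and boundedly many distinct demands, a second delivery makes the average bounded in $\Ksf$. Thus, over large fields, function retrieval has the same load as file retrieval but is more expensive to decode locally by an unbounded factor.
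\end{abstract}

\section{Introduction}

In the coded caching scheme of Maddah-Ali and Niesen (MAN)~\cite{man}, a user obtains each missing subfile from its cache and one multicast message. Yu {\it et al.}~\cite{yma} observed that repeated requests make some of these messages redundant. Omitting them gives the optimal load under uncoded placement~\cite{yma,wtp}. Wan {\it et al.}~\cite{slfr} reached the same load for Scalar Linear Function Retrieval (SLFR), where users request linear combinations of the files. In both schemes the users must rebuild the omitted messages, and Yu {\it et al.} posed efficient decoding of their scheme as an open problem.

Ma and Tuninetti~\cite{mt} studied this reconstruction for general encoding coefficients. They write an omitted message as a combination of up to $\binom{r+t+1}{t+1}-1$ transmitted ones, with weights proportional to minors of the transformed demand matrix. Here $r$ is the rank of the demands and $t$ is the memory parameter. This count is at least exponential in $\min(r,t)$. It is then natural to ask whether it reflects the choice of coefficients, the form of the scheme, or the optimality of the load.

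This paper answers the question in terms of {\it locality}, the average number of transmitted blocks read per decoded block. For demands in general position, no choice of coefficients improves the count in~\cite{mt}. However, the server can describe the same messages in a sparse basis, which lowers the count to at most $r(t+1)$ at no cost in load. {\it We prove that, for these demands and the MAN placement, no delivery of optimal load has smaller locality.} We also show that repeated demands behave very differently. By giving up the MAN form of the messages, we obtain a locality that stays bounded as the number of users grows, for a fixed cached fraction and a fixed number of distinct demands. This covers ordinary file retrieval from a fixed library.

Locality was introduced for index coding by Haviv and Langberg~\cite{hl}, and its tradeoff with rate was developed by Natarajan {\it et al.}~\cite{nkld}, whose normalization we use. We know of no earlier result on the optimal locality of coded caching at the load of~\cite{yma,slfr} when some messages are omitted.

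Section~\ref{sec:model} gives the model and recalls the known schemes. Section~\ref{sec:main} states the results and Section~\ref{sec:proof} proves them. Section~\ref{sec:end} lists what remains open. The Appendix works out an example.

Our notation is as follows.
\begin{itemize}
\item $[n]:=\{1,\ldots,n\}$, and $\Omega^s_{\Gc}$ is the family of $s$-subsets of $\Gc$.
\item $X_{\Rc}$ is the restriction of a string $X$ to the positions in $\Rc$.
\item $\|M\|$ is the number of nonzero entries of a matrix $M$.
\item Entropies are measured in $\qsf$-ary symbols.
\end{itemize}

\section{Problem Formulation and Known Results}
\label{sec:model}

\subsection{Problem Formulation}

A server broadcasts to $\Ksf$ users over an error-free link. It stores $\Nsf$ independent files, each uniform over $\Fq^{\Bsf}$.

\paragraph{Cache Placement}
We use the MAN placement throughout. Each file is cut into {\it blocks} of $b=\Bsf/\binom{\Ksf}{t}$ symbols, indexed by $\Tc\in\Omega^t_{[\Ksf]}$. Let $F_{\Tc}$ be the $\Nsf\times b$ matrix formed by the blocks with index $\Tc$. User $k$ caches $Z_k=(F_{\Tc}:k\in\Tc)$, a fraction $t/\Ksf$ of the library.

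\paragraph{Demands}
User $k$ announces a row vector $\dv_k\in\Fq^{\Nsf}$ and wants all the blocks $B_{k,\Tc}:=\dv_kF_{\Tc}$. {\it File retrieval} is the case in which every $\dv_k$ is a unit vector. The matrix $\Dm$ with rows $\dv_k$ is known to all parties and has rank $r$. A {\it leader set} consists of $r$ users with linearly independent demands. The demands are {\it in general position} if $r\ge2$ and every $r$ users form a leader set. Vandermonde rows give such demands whenever $2\le r\le\Nsf$ and $\qsf\ge\Ksf$. We put
\begin{align}
\rho:=\binom{\Ksf}{t+1}-\binom{\Ksf-r}{t+1}=\sum_{i=1}^r\binom{\Ksf-i}{t}.
\label{eq:rho}
\end{align}
We assume $r,t\ge1$ and $\Ksf\ge r+t+1$. For smaller $\Ksf$ no message is omitted.

\paragraph{Delivery and Locality}
A {\it delivery} for $\Dm$ sends a fixed-length string $X$ over $\Fq$, which may be any function of the library. For each $k$ and each $\Tc\not\ni k$, it specifies a {\it read set} $\Rc_{k,\Tc}$ of positions, and a decoder that estimates $B_{k,\Tc}$ from $(X_{\Rc_{k,\Tc}},Z_k)$. The read sets may depend on $\Dm$ but not on the library. Cache accesses are free. The {\it locality} is
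\begin{align}
\lambda:=\frac{\sum_{k}\sum_{\Tc\not\ni k}|\Rc_{k,\Tc}|}{b\,\Ksf\binom{\Ksf-1}{t}}.
\label{eq:loc}
\end{align}
The number of decoders is $\Ksf\binom{\Ksf-1}{t}=(t+1)\binom{\Ksf}{t+1}$, so $\lambda$ is the average number of blocks read by a decoder.

The optimal length of $X$ is $\rho$ blocks, as recalled below. We let $\lambda^\star(\Dm)$ be the infimum of $\liminf\lambda$ over all sequences of deliveries for $\Dm$ with $|X|/b\to\rho$ and error probability tending to zero. The block length $b$ may vary along the sequence.

\subsection{Known Results}

Fix a leader set $\Lc$ and nonzero {\it encoding coefficients} $\alpha_{k,\Tc}$. The multicast messages are
\begin{align}
W_{\Sc}=\sum_{k\in\Sc}\alpha_{k,\Sc\setminus\{k\}}B_{k,\Sc\setminus\{k\}},\qquad\Sc\in\Omega^{t+1}_{[\Ksf]}.
\label{eq:W}
\end{align}
Given $Z_k$ with $k\in\Sc$, knowing $W_{\Sc}$ is equivalent to knowing $B_{k,\Sc\setminus\{k\}}$. Let $\Mc$ be the family of the $\rho$ sets $\Sc$ that meet $\Lc$. Call the coefficients {\it feasible} if every message is a fixed linear combination of those indexed by $\Mc$.

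We use one result from~\cite{slfr}: {\it feasible coefficients exist for every $\qsf$, $\Dm$ and $\Lc$.} They are signs that alternate separately over the leaders and the non-leaders in $\Sc$. For file retrieval in characteristic two, they give the scheme of~\cite{yma}. Hence $\rho$ blocks suffice. The usual acyclic argument~\cite{yma,wtp}, repeated in Lemma~\ref{lem:acyclic}, shows that they are necessary.

In~\cite{mt}, an omitted message $W_{\Ac}$ is rebuilt from the other messages indexed by subsets of $\Ac\cup\Lc$. The resulting locality is at most
\begin{align}
\lambda_{\rm MT}:=1+\frac{\binom{\Ksf-r}{t+1}}{\binom{\Ksf}{t+1}}\left[\binom{r+t+1}{t+1}-2\right].
\label{eq:mt}
\end{align}

\section{Main Results}
\label{sec:main}

Define
\begin{align}
\lambda_0:=(\Ksf-t-r+1)\,\frac{\rho}{\binom{\Ksf}{t+1}}.
\end{align}

\begin{theorem}[All demands]
\label{thm:ach}
For every $\qsf$, $\Dm$ and $b$, there is a zero-error linear delivery of $\rho$ blocks with $\lambda\le\lambda_0$. None of its decoders reads more than $r(t+1)$ blocks, or more than $t+1$ blocks in the case of file retrieval.
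\end{theorem}

\begin{theorem}[Converse]
\label{thm:conv}
Suppose that the demands are pairwise linearly independent. Let $\delta$ be the least number of rows whose removal lowers the rank of $\Dm$. Then
\begin{align}
\lambda^\star(\Dm)\ge(\delta-t)\,\frac{\rho}{\binom{\Ksf}{t+1}}.
\end{align}
In particular, demands in general position have $\delta=\Ksf-r+1$, and therefore $\lambda^\star(\Dm)=\lambda_0$.
\end{theorem}

Thus $\lambda_0$ is the exact worst case over demands of rank $r$ whenever $2\le r\le\Nsf$ and $\qsf\ge\Ksf$. Within the class of schemes in~\cite{mt}, on the other hand, nothing can be gained.

\begin{proposition}
\label{prop:sys}
Let the demands be in general position. Suppose that, for some nonzero encoding coefficients, $X$ consists of $\rho$ of the messages in~\eqref{eq:W} and the others are linear combinations of these. Then zero-error decoding requires $\lambda\ge\lambda_{\rm MT}$.
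\end{proposition}

For the last result, expand each {\it distinct} demand in the basis formed by the leaders' demands. Let $\nu$ be the total number of nonzero coefficients in these expansions. It is at most $r$ times the number of distinct demands, and it equals $r$ for file retrieval.

\begin{theorem}[Repeated demands]
\label{thm:rep}
Let $b$ be a multiple of $(\Ksf!)^2$. For every $\qsf$ and $\Dm$, there is a zero-error linear delivery of $\rho$ blocks with
\begin{align}
\lambda\le\frac{625\,\nu}{1-t/\Ksf}.
\end{align}
\end{theorem}

{\bf Remark 1 (Separation).}
Fix $\Nsf\ge2$ and $t/\Ksf\in(0,1)$, and let $\Ksf$ grow with $\qsf\ge\Ksf$. For demands in general position with $r=\Nsf$, we have $\lambda_{\rm MT}=\Theta(\Ksf^{\Nsf})$ and $\lambda^\star=\Theta(\Ksf)$. File retrieval has the same worst-case load, but $\lambda^\star=O(1)$. The first case has $\nu=\Theta(\Ksf)$, so the linear dependence on $\nu$ in Theorem~\ref{thm:rep} cannot be improved in general.
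$\hfill\square$

{\bf Remark 2 (Size of the gain).}
Take $\Ksf=40$, $\Nsf=r=4$, $t=10$, and demands in general position. The decoders of~\cite{mt} read up to $1364$ blocks, and about $355$ on average. Those of Theorem~\ref{thm:ach} read at most $44$, and about $20$ on average, with the same subpacketization. Theorem~\ref{thm:rep} is only of asymptotic interest, since we have optimized neither its constant nor its block length.
$\hfill\square$

{\bf Remark 3 (Decoding the original schemes).}
The proof of Theorem~\ref{thm:ach} also gives a fast decoder for the unmodified signals of~\cite{yma,slfr,mt}. Once its coefficients are computed from $\Dm$, all omitted messages are rebuilt with at most $(\Ksf-t-r)\rho$ multiply-and-add operations on blocks. This is at most $r\Ksf$ operations per block that a user lacks. For the scheme of~\cite{yma} it is at most $\Ksf$ XORs per such block, which gives an efficient decoder of the kind asked for there.
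$\hfill\square$

\section{Proof of Main Results}
\label{sec:proof}

We first construct the sparse basis, then prove the two lower bounds, and finally treat repeated demands.

\subsection{Arbitrary Demands: Theorem~\ref{thm:ach}}
\label{sec:ach}

All operations here act symbol by symbol, so take $b=1$. Fix $\Lc$ and feasible coefficients. As the library varies, the vectors $(W_{\Sc})_{\Sc}$ form a linear code $\Cc$, and feasibility gives $\dim\Cc\le\rho$. Following~\cite{mt}, we call $|\Sc\cap\Lc|$ the {\it hierarchy} of $\Sc$.

\paragraph*{A sparse basis}
Consider the library in which $F_{\Tc}=\fv$ and all other blocks vanish. Its codeword has the entries
\begin{align}
W_{\Tc\cup\{j\}}=\alpha_{j,\Tc}\,\dv_j\fv,\qquad j\notin\Tc,
\label{eq:star}
\end{align}
and is zero elsewhere. For each $\Sc\in\Mc$ we choose a codeword $\gv_{\Sc}$ of this form.

Suppose first that the demands outside $\Sc$ have rank less than $r$. Then some $\fv$ has $\dv_j\fv=0$ for all $j\notin\Sc$ and $\dv_i\fv\ne0$ for some $i\in\Sc$. With $\Tc=\Sc\setminus\{i\}$ and a suitable scaling, \eqref{eq:star} is the unit vector at $\Sc$. We take it as $\gv_{\Sc}$.

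Otherwise, choose $\ell\in\Sc\cap\Lc$ and put $\Tc=\Sc\setminus\{\ell\}$. Extend $\Lc\setminus\Tc$ to a leader set $\Lc'$ disjoint from $\Tc$. Choose $\fv$ with
\[
\dv_\ell\fv=1/\alpha_{\ell,\Tc},\qquad\dv_i\fv=0\quad\text{for }i\in\Lc'\setminus\{\ell\},
\]
and let $\gv_{\Sc}$ be the codeword~\eqref{eq:star}. Its entry at $\Sc$ is one. Any other nonzero entry is at a set $\Tc\cup\{j\}$ with $j\notin\Tc\cup\Lc'$. There are $\Ksf-t-r$ such users $j$, and none belongs to $\Lc$.

In both cases $\gv_{\Sc}$ equals one at $\Sc$ and has at most $\Ksf-t-r$ other nonzero entries, all in a lower hierarchy. By triangularity, these $\rho$ codewords are independent. They are therefore a basis of $\Cc$.

\paragraph*{Delivery}
The server sends the coordinates $(V_{\Sc}:\Sc\in\Mc)$ of the message vector in this basis, so that
\begin{align}
W_{\Ac}=\sum_{\Sc\in\Mc}\gv_{\Sc}(\Ac)\,V_{\Sc},\qquad\Ac\in\Omega^{t+1}_{[\Ksf]}.
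\label{eq:V}
\end{align}
Each of the $t+1$ decoders that need $W_{\Ac}$ reads the blocks with a nonzero coefficient in~\eqref{eq:V}. There are at most $\rho(\Ksf-t-r+1)$ nonzero coefficients in all, whence $\lambda\le\lambda_0$.

Let $\Ac$ have hierarchy $h$. A nonzero term in~\eqref{eq:V} either has $\Sc=\Ac$, which requires $h\ge1$, or has $\Sc$ obtained from $\Ac$ by replacing a non-leader $j$ with a leader $\ell$. The number of terms is thus at most
\[
\min(h,1)+(t+1-h)(r-h)\le r(t+1).
\]
In file retrieval, $\dv_j\fv\ne0$ forces $j$ and $\ell$ to request the same file. Then $j$ determines $\ell$, and there are at most $t+1$ terms. This proves Theorem~\ref{thm:ach}.

\paragraph*{Justification of Remark 3}
Given $(W_{\Sc}:\Sc\in\Mc)$, solve~\eqref{eq:V} for the $V_{\Sc}$ in order of decreasing hierarchy. Then evaluate~\eqref{eq:V} in hierarchy zero. Each nonzero off-diagonal coefficient is used once, for a total of at most $(\Ksf-t-r)\rho$ operations. A user lacks $\binom{\Ksf-1}{t}\ge\rho/r$ blocks. In file retrieval the total is also at most $(t+1)\binom{\Ksf}{t+1}=\Ksf\binom{\Ksf-1}{t}$.

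\subsection{Pairwise Independent Demands: Theorem~\ref{thm:conv}}
\label{sec:conv}

Consider a sequence of deliveries as in the definition of $\lambda^\star(\Dm)$. We write $\approx$, $\lesssim$ and $\gtrsim$ for relations that hold up to $o(b)$ along the sequence. Since $\Ksf$ is fixed, only boundedly many such errors are ever added. Fano's inequality gives
\begin{align}
H(B_{k,\Tc}\mid X_{\Rc_{k,\Tc}},Z_k)\approx0.
\label{eq:fano}
\end{align}
We shall show that almost every position of $X$ is read by at least $(t+1)(\delta-t)$ decoders. Counting reads through a minimum distance is familiar from succinct data structures~\cite{gm}. Here we must first show that an arbitrary delivery has the structure needed for such a count.

\paragraph*{Pivots}
Take any ordered leader set $(\ell_1,\ldots,\ell_r)$ and complete its demands to a basis of $\Fq^{\Nsf}$. Applying this basis to every $F_{\Tc}$ represents the library by independent uniform blocks, which include the $B_{\ell_i,\Tc}$. Call $B_{\ell_i,\Tc}$ a {\it pivot of index $i$} if $\Tc\cap\{\ell_1,\ldots,\ell_i\}=\emptyset$. By~\eqref{eq:rho} there are $\rho$ pivots. Let $\Phi$ collect all the other blocks. Note that
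\begin{align}
\ell_i\in\Tc\ \Longrightarrow\ \text{all pivots in $F_{\Tc}$ have index below $i$}.
\label{eq:order}
\end{align}

\begin{lemma}
\label{lem:acyclic}
If $H(B_{k,\Tc}\mid X_{\Rc},Z_k)\approx0$ for all $k$ and $\Tc$, then $H(X_{\Rc}\mid\Phi)\gtrsim\rho b$. Moreover, $I(X;\Phi)\approx0$ for every ordered leader set, and $I(X;Z_k)\approx0$ for every $k$.
\end{lemma}

\begin{proof}
By~\eqref{eq:order}, $Z_{\ell_i}$ is a function of $\Phi$ and the pivots of index below $i$. The chain rule, in order of increasing index, shows that the pivots have entropy $o(b)$ given $(X_{\Rc},\Phi)$. They have entropy $\rho b$ given $\Phi$, which proves the first claim. Applied to all of $X$, whose length is $\rho b+o(b)$, it gives $I(X;\Phi)\approx0$. Finally, choosing $\ell_1=k$ makes $Z_k$ a function of $\Phi$.
\end{proof}

For $|\Sc|=t+1$, let $\Bv_{\Sc}:=(B_{j,\Sc\setminus\{j\}}:j\in\Sc)$, and let $\Bv_{\Sc}^{-k}$ omit the entry $j=k$. We say that a set of positions $\Rc$ {\it serves} $\Sc$ if
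\[
H(\Bv_{\Sc}\mid X_{\Rc})\lesssim tb.
\]
The tuple $\Bv_{\Sc}^{-k}$ has entropy $tb$ and is a function of $Z_k$. Lemma~\ref{lem:acyclic} thus gives $H(\Bv_{\Sc}^{-k}\mid X_{\Rc})\approx tb$. Hence, for {\it each} $k\in\Sc$, the set $\Rc$ serves $\Sc$ if and only if
\begin{align}
H(B_{k,\Sc\setminus\{k\}}\mid X_{\Rc},\Bv_{\Sc}^{-k})\approx0.
\label{eq:serve}
\end{align}

We will use the following standard inequality, valid for any random variables $Q,A,A',C$:
\begin{align}
H(Q|C)\le H(Q|A,C)+H(Q|A',C)+I(A;A'|C).
\label{eq:common}
\end{align}

\begin{lemma}
\label{lem:serve}
The read set $\Rc_{k,\Tc}$ serves $\Sc=\Tc\cup\{k\}$.
\end{lemma}

\begin{proof}
{\it Step 1: one other user.} Fix $j\in\Tc$ and put
\begin{align*}
P&:=(F_{\Tc'}:k,j\in\Tc'),\\
U&:=(B_{k,\Tc'}:j\in\Tc',\ k\notin\Tc'),\\
U'&:=(B_{j,\Tc'}:k\in\Tc',\ j\notin\Tc').
\end{align*}
Then $H(U)=H(U')$ and $I(Z_k;Z_j)=H(P)$. By pairwise independence, there is an ordered leader set that begins with $(k,j)$. Its only pivots within $(Z_k,Z_j)$ are those in $U$, so Lemma~\ref{lem:acyclic} gives
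\[
H(Z_k,Z_j\mid X)\gtrsim H(Z_k,Z_j)-H(U).
\]
Each of the users $k$ and $j$ caches or decodes every entry of $(P,U,U')$. By~\eqref{eq:fano} and~\eqref{eq:common},
\[
H(P,U,U'\mid X)\lesssim I(Z_k;Z_j\mid X)\lesssim H(P)+H(U).
\]
On the other hand, $Y_j:=(P,U')$ is a function of $Z_k$, so $H(Y_j\mid X)\approx H(P)+H(U')$. Hence $H(U\mid X,Y_j)\approx0$. In particular,
\begin{align}
H(B_{k,\Tc}\mid X,Y_j)\approx0,\qquad j\in\Tc.
\label{eq:Yj}
\end{align}

{\it Step 2: all other users.} For linear functions $Y,Y'$ of $Z_k$, let $Y\wedge Y'$ consist of the linear forms that lie in the spans of both. Since $Z_k$ is uniform, $I(Y;Y'\mid Y\wedge Y')=0$. Therefore
\[
I(Y;Y'\mid Y\wedge Y',X)\le I(Y;X\mid Y')\le I(Z_k;X)\approx0.
\]
Repeated use of~\eqref{eq:common} shows that~\eqref{eq:Yj} remains true with $\bigwedge_{j\in\Tc}Y_j$ in place of $Y_j$.

We compute this common part separately on each cached matrix $F_{\Tc'}$. The function $Y_j$ contains all of $F_{\Tc'}$ if $j\in\Tc'$, and only $\dv_jF_{\Tc'}$ otherwise. The set $\Tc\setminus\Tc'$ is nonempty, because $k\in\Tc'\setminus\Tc$. If it has two or more elements, pairwise independence leaves nothing in common. If it equals $\{j\}$, then $\Tc'=\Sc\setminus\{j\}$ and the common part is $B_{j,\Sc\setminus\{j\}}$. Thus $\bigwedge_jY_j=\Bv_{\Sc}^{-k}$, and
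\begin{align}
H(B_{k,\Tc}\mid X,\Bv_{\Sc}^{-k})\approx0.
\label{eq:whole}
\end{align}

{\it Step 3: restriction to the read set.} Apply~\eqref{eq:common} with $Q=B_{k,\Tc}$, $A=Z_k$, $A'=X$ and $C=(X_{\Rc_{k,\Tc}},\Bv_{\Sc}^{-k})$. The two conditional entropies on the right are $o(b)$ by~\eqref{eq:fano} and~\eqref{eq:whole}. Since $C$ consists of a function of $X$ and a function of $Z_k$, the last term is at most $I(Z_k;X)\approx0$. This is~\eqref{eq:serve}.
\end{proof}

The next lemma extends the reconstruction inside $\Ac\cup\Lc$ of~\cite{mt} to arbitrary deliveries.

\begin{lemma}
\label{lem:local}
Let $|\Ac|=t+1$, and let $\Lc$ be any leader set disjoint from $\Ac$. If $\Rc$ serves every $\Sc\in\Omega^{t+1}_{\Ac\cup\Lc}$ other than $\Ac$, then it serves $\Ac$.
\end{lemma}

\begin{proof}
Order $\Lc$ arbitrarily. Let $F'=(F_{\Tc}:\Tc\subseteq\Ac\cup\Lc)$, and let $\Phi'$ collect its non-pivot blocks. For a pivot $B_{\ell_i,\Tc}$ in $F'$, the set $\Sc=\Tc\cup\{\ell_i\}$ is served. By~\eqref{eq:order}, $\Bv_{\Sc}^{-\ell_i}$ is a function of $\Phi'$ and the pivots in $F'$ of lower index. Thus~\eqref{eq:serve} and the chain rule give $H(F'\mid X_{\Rc},\Phi')\approx0$. By Lemma~\ref{lem:acyclic},
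\[
H(F'\mid X_{\Rc})\lesssim H(\Phi')\approx H(\Phi'\mid X)\le H(F'\mid X).
\]
Hence $I(F';X\mid X_{\Rc})\approx0$. As $\Bv_{\Ac}$ is a function of $F'$,
\[
H(\Bv_{\Ac}\mid X_{\Rc})\approx H(\Bv_{\Ac}\mid X)\lesssim tb,
\]
where the last step uses Lemma~\ref{lem:serve}.
\end{proof}

\paragraph*{Counting the reads}
We may assume $\delta>t$. For each $\Sc$, let $\Rc_{\Sc}$ be a smallest one among the $t+1$ sets $\Rc_{k,\Sc\setminus\{k\}}$. By Lemma~\ref{lem:serve}, it serves $\Sc$. Take any family $\Ec\subseteq\Omega^{t+1}_{[\Ksf]}$ with $|\Ec|<\delta-t$, and put
\[
\Rc(\Ec):=\bigcup_{\Sc\notin\Ec}\Rc_{\Sc}.
\]
This set serves every $\Sc\notin\Ec$.

It also serves each $\Ac\in\Ec$. To see this, mark the users in $\Ac$, and mark one user outside $\Ac$ in each other member of $\Ec$. At most $t+|\Ec|<\delta$ users are marked, so the unmarked users contain a leader set $\Lc$. The only member of $\Ec$ inside $\Ac\cup\Lc$ is $\Ac$, and Lemma~\ref{lem:local} applies.

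By~\eqref{eq:serve} and Lemma~\ref{lem:acyclic}, we get $|\Rc(\Ec)|\gtrsim\rho b$. So only $o(b)$ positions lie outside $\Rc(\Ec)$. A position that belongs to fewer than $\delta-t$ of the sets $\Rc_{\Sc}$ lies outside some $\Rc(\Ec)$, and the number of families $\Ec$ is fixed. Consequently,
\[
\sum_{k}\sum_{\Tc\not\ni k}|\Rc_{k,\Tc}|\ge(t+1)\sum_{\Sc}|\Rc_{\Sc}|\gtrsim(t+1)(\delta-t)\rho b.
\]
Substituting into~\eqref{eq:loc} proves Theorem~\ref{thm:conv}.

\subsection{Sending Multicast Messages: Proposition~\ref{prop:sys}}

Here Lemma~\ref{lem:acyclic} holds without error terms, so $X$ is uniform and independent of each $Z_k$. A decoder that needs $W_{\Ac}$ must therefore read every symbol of every transmitted message that occurs in the expansion of $W_{\Ac}$. If $W_{\Ac}$ is itself transmitted, this is one block.

If $W_{\Ac}$ is omitted, write its expansion as $\sum_{\Sc}\beta_{\Sc}W_{\Sc}=0$ with $\beta_{\Ac}=-1$. Comparing the coefficients of $F_{\Tc}$, as in~\cite{mt}, gives
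\[
\sum_{j\notin\Tc}\beta_{\Tc\cup\{j\}}\,\alpha_{j,\Tc}\,\dv_j=0.
\]
By general position, each $\Tc$ lies either in no set of the support of $\beta$ or in at least $r+1$ of them.

We claim that a nonempty family of $s$-sets, in which each $(s-1)$-set lies in no member or in at least $r+1$ members, has at least $\binom{r+s}{s}$ members. This is clear if $s=0$ or $r=0$. Otherwise, fix an element $v$ of some member. The members containing $v$, with $v$ deleted, satisfy the hypothesis for $(s-1,r)$. The members avoiding $v$ form a nonempty family that satisfies it for $(s,r-1)$. The claim follows by induction and Pascal's rule.

With $s=t+1$, each decoder of an omitted message reads at least $\binom{r+t+1}{t+1}-1$ blocks. There are $\binom{\Ksf-r}{t+1}$ omitted messages, which gives~\eqref{eq:mt}.

\subsection{Repeated Demands: Theorem~\ref{thm:rep}}

In~\eqref{eq:W}, a class of users with the same demand contributes one term for each of its members in $\Sc$. We replace this contribution by a much sparser linear map. The new map still squares to zero, which is what preserves the load. Splitting the messages by demand class also underlies the scheme of Zhang and Tian~\cite{zt}.

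\paragraph*{Sparse matrices with sparse inverses}
Sparse matrices with prescribed invertible sets of rows have been used in index coding, for example in~\cite{vr}. We also need the inverses and the dual code to be sparse.

\begin{lemma}
\label{lem:sparse}
Let $n\ge1$ and $0\le a\le n$. Over any field, there are sets $\Ac_1,\ldots,\Ac_n\in\Omega^a_{[n]}$, an $n\times a$ matrix $\Gm$ and an $(n-a)\times n$ matrix $\Hm$ with $\Hm\Gm=0$ and the following properties. For each $k\in[n]$, let $\Gm_k$ consist of the rows $i$ with $k\in\Ac_i$, and let $\Hm_k$ consist of the columns $i$ with $k\notin\Ac_i$. Then $\Gm_k$ and $\Hm_k$ are square and invertible, and
\begin{gather*}
\|\Gm\|,\ \|\Hm\|,\ \|\Gm\Gm_k^{-1}\|,\ \|\Hm_k^{-1}\Hm\|\le5n,\\
\|\Gm_k^{-1}\|\le5a,\qquad\|\Hm_k^{-1}\|\le5(n-a).
\end{gather*}
\end{lemma}

\begin{proof}
Complementing the sets and replacing $(\Gm,\Hm)$ by $(\Hm^{\mathsf T},\Gm^{\mathsf T})$ exchanges $a$ and $n-a$. For $a=0$, take $\Hm=I$. We may thus assume $1\le a\le n/2$.

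Cut $[na]$ into $a$ {\it long} intervals of length $n$, and also into $n$ {\it short} intervals of length $a$. Let the entry $(i,j)$ of $\Gm$ be one if short interval $i$ meets long interval $j$, and zero otherwise. A short interval meets at most two long ones. We say that it {\it straddles} if it meets two.

We color $[na]$ with the colors $[n]$. Going from left to right, color the straddling intervals bijectively, using $\{1,\ldots,a\}$ and $\{a+1,\ldots,2a\}$ alternately. A long interval meets at most two straddling intervals, and these are consecutive in the list. The colors it has received so far are therefore distinct. Complete the coloring so that each long interval has every color once. Let $\Ac_i$ be the set of the $a$ colors in short interval $i$.

Fix $k$. Let $i(j)$ be the short interval containing the point of color $k$ in long interval $j$. The $a$ indices $i(j)$ are distinct and give the rows of $\Gm_k$. If $i(j)$ does not straddle, its row is the unit vector $\mathbf e_j$. Otherwise its row is $\mathbf e_j+\mathbf e_{j'}$ for a neighbor $j'$ of $j$. In that case $i(j')$ does not straddle, because any other straddling interval that meets $j'$ uses the other set of colors. So $\Gm_k$ is invertible, and its inverse has at most two nonzero entries per row.

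The remaining rows of $\Gm$ equal $P_k\Gm_k$, where $P_k$ has at most four nonzero entries per row. With its columns suitably placed, $[\,I,\ -P_k\,]$ is a basis of the left null space of $\Gm$. Let $\Hm$ be this matrix for $k=1$. Then every $\Hm_k$ is invertible, and $\Hm_k^{-1}\Hm=[\,I,\ -P_k\,]$ has at most $5(n-a)$ nonzero entries. Since $\Hm_1=I$, this product contains $\Hm_k^{-1}$ as a submatrix. All the bounds follow.
\end{proof}

\paragraph*{One class}
Consider a class of $n$ users and put $e=n\cdot n!$. Attach to it a vector space with coordinates $(\Ac,p)$, where $\Ac$ is a subset of the class and $p\in[e]$. Call $|\Ac|$ the {\it degree}, and put
\[
s_a=e\binom na,\qquad m_a=e\binom{n-1}{a}.
\]
For any user $k$ of the class, $m_a$ counts both the coordinates of degree $a$ with $k\notin\Ac$ and those of degree $a+1$ with $k\in\Ac$.

Take the direct sum of the construction in Lemma~\ref{lem:sparse} over all $n!$ relabelings of the users, each repeated $\binom na$ times. Every $a$-set then occurs exactly $e$ times. We obtain matrices $\Gm^{(a)}$ and $\Hm^{(a)}$, whose rows and columns, respectively, are the coordinates of degree $a$. For $a<n$, map degree $a$ to degree $a+1$ by
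\[
\partial^{(a)}:=\Gm^{(a+1)}\,\Pi_a\,\Hm^{(a)},
\]
where $\Pi_a$ is a uniformly random $m_a\times m_a$ permutation matrix. Put $\partial^{(n)}=0$. Then $\partial^{(a+1)}\partial^{(a)}=0$.

The submatrix of $\partial^{(a)}$ from the sets without $k$ to the sets with $k$ is the invertible matrix $\partial_k^{(a)}=\Gm_k^{(a+1)}\Pi_a\Hm_k^{(a)}$. For a random $m\times m$ permutation matrix, $\mathbb E\|M\Pi M'\|\le\|M\|\,\|M'\|/m$. Hence
\begin{align}
\mathbb E\|\partial^{(a)}\|&\le25\,s_as_{a+1}/m_a\le25(s_a+s_{a+1}),\label{eq:w1}\\
\mathbb E\|(\partial_k^{(a)})^{-1}\|&\le25\,m_a,\label{eq:w2}
\end{align}
where we used $m_a/s_a+m_a/s_{a+1}=(n+1)/n\ge1$.

\paragraph*{All classes}
Partition the users into classes $\Vc_1,\Vc_2,\ldots$ of equal demands, numbered so that leader $\ell_i$ lies in $\Vc_i$ for $i\le r$. Choose the permutations independently for different classes. Let $E$ be the tensor product of the spaces attached to the classes. Its coordinates are pairs $(\Ac,p)$ with $\Ac\subseteq[\Ksf]$ and $p\in[b_0]$, where $b_0=\prod_c|\Vc_c|\,|\Vc_c|!$. This number divides $(\Ksf!)^2$, so by repetition it suffices to treat $b=b_0$. Each file is then a vector in $E^t$, the part of $E$ with $|\Ac|=t$.

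Let $\psi_c$ act as $\partial$ on factor $c$, multiplied by the sign $(-1)^{|\Ac\cap(\Vc_1\cup\cdots\cup\Vc_{c-1})|}$. This is the usual sign rule for a tensor product of complexes, and it gives
\[
\psi_c^2=0,\qquad\psi_c\psi_{c'}=-\psi_{c'}\psi_c.
\]
Write the function wanted by class $c$ as $B^{(c)}=\sum_{i\le r}x_{c,i}B^{(i)}$. Exactly $\nu$ of the $x_{c,i}$ are nonzero. In place of~\eqref{eq:W} we use
\begin{align}
W:=\sum_c\psi_cB^{(c)}=\sum_{i=1}^r\theta_iB^{(i)},\quad\theta_i:=\sum_cx_{c,i}\psi_c.
\label{eq:newW}
\end{align}
The $\theta_i$ also square to zero and anticommute.

For $k\in\Vc_c$, define a map $\eta_k$ as follows. It keeps the coordinates with $k\in\Ac$, and then inverts the submatrix of $\psi_c$ from the sets without $k$ to the sets with $k$. If $v$ is supported on sets without $k$, then $\eta_k\psi_cv=v$, while $\eta_k\psi_{c'}v=0$ for $c'\ne c$. Therefore $\eta_kW$ equals the uncached part of $B^{(c)}$ plus a function of $Z_k$. It is enough for user $k$ to compute $\eta_kW$.

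\paragraph*{Load}
The operator $\theta_i$ is $\psi_i$ plus terms from classes without a leader. Thus $v-\theta_i\eta_{\ell_i}v$ is supported on sets without $\ell_i$, for every $v$. Moreover, this operation does not change the intersection of any index set with the other leader classes. Applying it for $i=1,\ldots,m$ in turn, we can write any $v\in E^t$ as
\[
v=v'+\sum_{i\le m}\theta_iv_i,
\]
where $v'$ is supported on sets that avoid $\ell_1,\ldots,\ell_m$. It follows that
\[
\theta_mv=\theta_mv'-\sum_{i<m}\theta_i(\theta_mv_i).
\]
Use this identity in~\eqref{eq:newW} for $m=r,r-1,\ldots,1$, each time absorbing the last sum into the terms of lower index. The result is
\[
W=\sum_{i=1}^r\theta_iV_i,
\]
where $V_i\in E^t$ is a linear function of the library supported on sets that avoid $\ell_1,\ldots,\ell_i$. The server sends these coordinates of $V_1,\ldots,V_r$. By~\eqref{eq:rho}, they make up exactly $\rho$ blocks.

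\paragraph*{Locality}
User $k\in\Vc_c$ computes
\[
\eta_kW=\sum_{c',i}x_{c',i}\,\eta_k\psi_{c'}V_i.
\]
The sum $\sum_{\Tc}|\Rc_{k,\Tc}|$ is at most the total number of nonzero entries in the $\nu$ matrices that occur here, each acting on $E^t$.

If $c'=c$, the matrix acts as $(\Hm_k^{(a)})^{-1}\Hm^{(a)}$ on degree $a$ of factor $c$, and as the identity on the other factors. By Lemma~\ref{lem:sparse}, it has at most $5\dim E^t=5\Bsf$ nonzero entries.

If $c'\ne c$, split $E^t$ according to the degrees in all the factors. On each part where it is nonzero, the matrix is, up to sign, the tensor product of $(\partial_k^{(a)})^{-1}$ in class $c$, of $\partial^{(a')}$ in class $c'$, and of an identity of some size $u$. By~\eqref{eq:w1}, \eqref{eq:w2} and independence, the expected number of its nonzero entries is at most
\[
625\,(m_as_{a'}u+m_as_{a'+1}u),
\]
where $m_a$ refers to class $c$ and $s_{a'},s_{a'+1}$ to class $c'$. The first product counts the input coordinates of this part with $k\in\Ac$. The second counts its output coordinates with $k\notin\Ac$. Different parts have disjoint inputs and disjoint outputs, so the total is at most $625\Bsf$.

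Each user therefore has $\mathbb E\sum_{\Tc}|\Rc_{k,\Tc}|\le625\,\nu\Bsf$. It lacks $(1-t/\Ksf)\Bsf$ symbols, so $\mathbb E\lambda\le625\,\nu/(1-t/\Ksf)$. Every choice of the permutations gives a zero-error delivery of $\rho$ blocks, and some choice meets this bound. This proves Theorem~\ref{thm:rep}.

\section{Conclusion}
\label{sec:end}

Under the MAN placement and at optimal load, we found the exact decoding locality of SLFR for demands in general position. The reconstruction of~\cite{mt} is the best possible as long as the multicast messages themselves are sent, and a sparse change of basis reaches the true optimum. With boundedly many distinct demands, a fixed cached fraction and long files, the locality need not grow with the number of users. We have not determined the exact locality for repeated demands, nor the tradeoff at loads bounded away from the optimum or under other placements.

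\appendices

\section{Example: $\Ksf=5$, $r=2$, $t=1$}

Let $\dv_1=(1,0)$, $\dv_2=(0,1)$, and $\dv_j=(x_j,y_j)$ for $j=3,4,5$, all pairwise independent. Take $\Lc=\{1,2\}$ and $W_{ij}=B_{i,\{j\}}-B_{j,\{i\}}$ for $i<j$. A scheme of the form in~\cite{mt} sends the seven messages that involve a leader. For $3\le i<j$, it rebuilds
\begin{align*}
W_{ij}={}&x_iW_{1j}+y_iW_{2j}-x_jW_{1i}-y_jW_{2i}\\
&-(x_iy_j-x_jy_i)W_{12}.
\end{align*}
Its locality is $(7+3\cdot5)/10=22/10$.

In Section~\ref{sec:ach}, choose $\ell=1$ and $\Lc'=\{1,3\}$ for $\Sc=\{1,2\}$. Put $z_j=x_j-y_jx_3/y_3$, so that $z_3=0$. The server now sends $V_{12}=W_{12}$ and, for $j=3,4,5$,
\[
V_{1j}=W_{1j},\qquad V_{2j}=W_{2j}+z_jW_{12}.
\]
Since $y_iz_j-y_jz_i=-(x_iy_j-x_jy_i)$, the determinant disappears:
\[
W_{ij}=x_iV_{1j}+y_iV_{2j}-x_jV_{1i}-y_jV_{2i}.
\]
Five messages need one read, $W_{24}$ and $W_{25}$ need two, and the three messages without a leader need four. The locality is $21/10=\lambda_0$, which Theorem~\ref{thm:conv} shows to be optimal.

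\end{document}
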